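# HOW MUCH DIVERSITY CAN A REFERENCE POPULATION SUSTAIN? LIMITS OF POPULATION-RELATIVE RLHF UNDER NOISY QUALITY SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population-relative RLHF resists mode collapse by scoring each response against $N$ others drawn from the same policy. We ask how much diversity any such score can produce. We consider rewards that add a fixed diversity term in $[0,1]$ to independent random quality scores, whose densities decay no faster than exponentially at a scale $\epsilon\le1/2$. The KL weight is at most $\epsilon/4$, and diversity is the exponential of entropy. We prove three bounds, none of which depends on the number of responses. Maximizing a set-level reward typically gives diversity $O(N/\epsilon)$. With high probability, monotone rewards give $O(N/\epsilon^2)$, and every equilibrium of an arbitrary reward gives $O(N\epsilon^{-2}\log(1/\epsilon))$. We then construct a monotone reward that attains $\Omega(N/\epsilon^2)$ on sufficiently many exponential quality scores, for small $\epsilon$ and $N\le e^{c/\epsilon}$. In this regime, population-relative rewards improve on set-level rewards by a factor of order $1/\epsilon$, and at most a logarithmic factor remains to be gained.

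## 1 INTRODUCTION

With weak regularization, RLHF concentrates on the few responses that happen to score highest. Population-relative RLHF (Anonymous, 2026) counters this by adding a diversity term that compares a response with $N$ reference responses. The trained policy is then an equilibrium of a mean-field game. That work gives a convergent algorithm and reports a better quality-diversity trade-off than Set RLHF, which rewards whole sets of responses. It also finds that $N=2$ is already competitive.

These findings leave open what a population of size $N$ can achieve under the best possible reward. They also leave open whether population-relative rewards can induce more diversity than set-level rewards, or are only easier to learn.

We study both questions when the quality scores have an idiosyncratic component of scale $\epsilon$, such as scorer error, that the diversity term cannot anticipate. To keep many responses alive, the diversity term must cancel their quality differences using only $N$ samples. This limits how many it can keep.

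**Main Contributions**

All results concern diversity terms in $[0,1]$ and KL weights at most $\epsilon/4$, under the noise condition of Assumption 1.

- We construct a monotone *tournament reward* whose equilibrium has diversity $\Omega(N/\epsilon^2)$ with high probability. This holds for exponential quality scores, a uniform anchor, at least $N/\epsilon^2$ responses, small $\epsilon$ and $N\le e^{c/\epsilon}$ (Theorem 1).

- We show that maximizing any set-level reward typically gives diversity $O(N/\epsilon)$. Without regularization, the expected support size is at most $1+N/\epsilon$, and the leading constant is sharp (Theorem 2). Both diversity terms tested by Anonymous (2026) are set-level rewards.

- We show that the construction has optimal order among monotone rewards (Theorem 3). It is optimal up to $\log(1/\epsilon)$ among all rewards and all of their equilibria (Theorem 4).

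Appendix A discusses related work.

## 2 FORMULATION

### 2.1 Population-Relative Equilibria

Fix a prompt with a set $\mathcal Y$ of $K$ responses. The reward of $y$ against $\boldsymbol z\in\mathcal Y^N$ is
$$R(y\mid\boldsymbol z)=\xi_y+D(y\mid\boldsymbol z),\qquad 0\le D\le1.$$
Up to an affine rescaling, this is the ground-truth reward in Eq. (17) of Anonymous (2026). Write $r_y(\pi)=\mathbb E_{\boldsymbol z\sim\pi^{\otimes N}}D(y\mid\boldsymbol z)$. Symmetrizing $D$ in $\boldsymbol z$ does not change $r$, so we assume that $D$ is symmetric in $\boldsymbol z$.

Given a full-support anchor $\pi_{\rm KL}$ and a weight $\tau\ge0$, a policy $\pi$ is an *equilibrium* if
$$\pi\in\operatorname*{argmax}_{\pi'}\ \langle\pi',\xi+r(\pi)\rangle-\tau\,\mathrm{KL}(\pi'\|\pi_{\rm KL}).\tag{1}$$
Equilibria exist by Kakutani's theorem. We measure diversity by $\mathrm{Div}(\pi)=e^{H(\pi)}$, where $H$ is Shannon entropy.

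**Assumption 1** *The term $D$ and the anchor are fixed. The scores $\xi_y$ are independent, with densities satisfying $\varphi_y(t+h)\ge e^{-h/\epsilon}\varphi_y(t)$ for all $t\in\mathbb R$ and $h\ge0$.*

This covers arbitrary fixed qualities plus exponential, Laplace, logistic or Gumbel noise of scale $\epsilon$. The term $D$ may depend on the laws of the scores, but not on their realized values.

**Assumption 2** *We have $0<\epsilon\le1/2$ and $0\le\tau\le\epsilon/4$.*

Some restriction on $\tau$ is necessary. Take i.i.d. exponential scores of mean $\epsilon$, a uniform anchor and $\tau>\epsilon$. By the law of large numbers, diversity then grows linearly in $K$ even when $D=0$, so there is no collapse to prevent.

### 2.2 Two Classes of Rewards

We call $D$ a *set reward* if $D(y\mid\boldsymbol z)=U(y,z_1,\dots,z_N)-U_0(\boldsymbol z)$, with $U$ symmetric in all $N+1$ arguments. The average Jaccard distance and the marginal Vendi score have this form, after rescaling to $[0,1]$. A policy is *set-optimal* if it maximizes
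$$\langle\pi,\xi\rangle+\tfrac1{N+1}\mathbb E_{\pi^{\otimes(N+1)}}U-\tau\,\mathrm{KL}(\pi\|\pi_{\rm KL}).\tag{2}$$
This is the Set RLHF objective for the set score $\sum_i\xi_{y_i}+U$, divided by the set size. By first-order optimality, set-optimal policies satisfy (1). Hence a set reward with a unique equilibrium has the same solution under both methods.

We call $D$ *monotone* (Lasry & Lions, 2007) if $\langle r(\pi)-r(\pi'),\pi-\pi'\rangle\le0$ for all $\pi,\pi'$. Monotone rewards have a unique equilibrium for every $\xi$ and every $\tau>0$.

## 3 REWARD CONSTRUCTION

A penalty on duplicates changes the reward of a response by about $N/k$ when $k$ responses are in use. It therefore balances quality gaps of size $\epsilon$ up to $k\approx N/\epsilon$. We aim for changes of order $\sqrt{N/k}$ by letting responses compete in tournaments.

A *tournament matrix* is a skew-symmetric matrix with off-diagonal entries $\pm1$.

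**Lemma 1** *There are absolute constants $a>0$ and $s_0$ such that, for each $s\ge s_0$, some $s\times s$ tournament matrix $S$ has the following property. If $\|v\|_1\le a\sqrt s\|v\|_2$, then $(Sv)_i\le-\|v\|_2/4$ for at least $s/50$ indices $i$.*

Let $B=(I+\mathbf 1\mathbf 1^\top+S)/2$, a 0/1 matrix. Split $\mathcal Y$ into $2Ns$ *cells* whose sizes differ by at most one. Arrange the cells in $2N$ *groups*, each indexed by $\{1,\dots,s\}$. A response in cell $j$ *covers* a response in cell $i$ if they lie in the same group and $B_{ij}=1$. Define
$$\begin{aligned}
D_0(y\mid\boldsymbol z)&=\mathbf 1\{\text{no }z_i\text{ lies in the group of }y\},\\
D_1(y\mid\boldsymbol z)&=\mathbf 1\{\text{no }z_i\text{ covers }y\},\\
D_2(y\mid\boldsymbol z)&=\#\{i:\ y\text{ covers }z_i,\text{ and no }z_j\text{ with }j\ne i\text{ covers }z_i\}.
\end{aligned}$$
The *tournament reward* is $D=0.99D_0+0.01(D_1+D_2)$. The term $D_0$ balances the groups, and $D_1$ runs a tournament within each group. The term $D_2$ cancels the part of the Jacobian of $D_1$ that could violate monotonicity.

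For one group, let $x\in\mathbb R^s$ be $N$ times the vector of cell probabilities, and let $\mu=\|x\|_1$. Put $f(u)=(1-u/N)^N$ and $g=-f'$, applied entrywise to vectors.

**Proposition 1** *The tournament reward takes values in $[0,1]$ and is monotone. On the cells of each group,*
$$r=0.99f(\mu)\mathbf 1+0.01\,t,\qquad t=f(Bx)+B^\top\big(x\odot g(Bx)\big)\in[0,2]^s.\tag{3}$$

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$, $N\le e^{c/\epsilon}$, $K\ge N/\epsilon^2$ and $0\le\tau\le\epsilon/4$. Let the anchor be uniform and the scores be i.i.d. exponential with mean $\epsilon$. For a suitable $s=\Theta(\epsilon^{-2})$, with probability at least $1-e^{-c/\epsilon}$, every equilibrium of the tournament reward satisfies*
$$\mathrm{Div}(\pi)\ge cN/\epsilon^2.$$

## 4 UPPER BOUNDS ON DIVERSITY

**Theorem 2 (Set rewards)** *Under Assumptions 1–2, the set-optimal policy of any set reward is almost surely unique, and*
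$$\mathbb E\sqrt{\mathrm{Div}(\pi)}\le17\sqrt{N/\epsilon}.$$
*If $\tau=0$, then $\mathbb E|\mathrm{supp}\,\pi|\le1+N/\epsilon$.*

*Conversely, take $D=\mathbf 1\{y\notin\boldsymbol z\}$, $\tau=0$, and $K\ge2N/\epsilon$ i.i.d. exponential scores of mean $\epsilon$. As $\epsilon\log(N/\epsilon)\to0$, with probability tending to one, $|\mathrm{supp}\,\pi|=(1+o(1))N/\epsilon$ and $\mathrm{Div}(\pi)\ge(\frac12-o(1))N/\epsilon$.*

In the setting of Theorem 1, a set-optimal policy therefore needs a population of size $\Omega(N/\epsilon)$ to match the tournament reward with population $N$.

**Theorem 3 (Monotone rewards)** *Under Assumptions 1–2, the equilibrium of any monotone reward is almost surely unique, and*
$$\mathbb P\big(\mathrm{Div}(\pi)>1089N/\epsilon^2\big)\le8e^{-4N/\epsilon^2}.$$

**Theorem 4 (All rewards)** *There is an absolute constant $C$ such that, under Assumptions 1–2 and for any $D$, with probability at least $1-e^{-N/\epsilon^2}$ every equilibrium satisfies*
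$$\mathrm{Div}(\pi)\le CN\epsilon^{-2}\log(1/\epsilon).$$
*If $\tau=0$, the same bound holds for $|\mathrm{supp}\,\pi|$.*

For $\tau=0$, Theorem 4 applies to every symmetric $(N+1)$-player game with payoffs in $[0,1]$. After independent noise of scale $\epsilon$ is added to each action, all exact symmetric Nash equilibria have small support with high probability, whatever the number of actions.

**Limitations.** We do not know whether the logarithm in Theorem 4 is necessary. The constant in Theorem 1 is very small, so that theorem identifies an order of growth and is not a training recipe. The results concern the policies a reward induces, and do not address how to learn that reward.

# Appendix

## A RELATED WORK

**Diversity in Alignment.** The population-relative model and Set RLHF are due to Anonymous (2026), building on the set objectives of Hamid et al. (2026). Li et al. (2026) use leave-one-out contributions to a set score. Chen et al. (2026) study collapse and cycling in iterative alignment. We are not aware of earlier bounds on the diversity attainable by all rewards with a given population size. Collapse for $\tau<\epsilon$ is the freezing transition of the random energy model (Derrida, 1981).

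**Small Supports.** Two-player games have *some approximate* equilibrium with support $O(\epsilon^{-2}\log K)$ (Althöfer, 1994; Lipton et al., 2003), and logarithmic support can be necessary (Feder et al., 2007). Babichenko et al. (2014) treat many players. Theorem 4 concerns a perturbed game, but it covers *all exact* symmetric equilibria and has no dependence on $K$. Perturbing each payoff entry behaves differently: Boodaghians et al. (2020) construct smoothed games whose equilibria all have large support. Attias et al. (2025) study running time under random action costs. Chen et al. (2013) prove sparsity for random quadratic programs over the simplex.

**Species Coexistence.** The idea that tournaments maintain diversity comes from ecology (Allesina & Levine, 2011), where higher-order interactions have also been studied (Bairey et al., 2016; Gibbs et al., 2022). The closest antecedent of the exponent 2 is Mahadevan et al. (2023). For random, nearly antisymmetric pairwise interactions, they use simulation and scaling arguments to relate diversity to the inverse square of the fitness spread. Our upper bounds show that no bounded interaction, however designed, exceeds this order by more than a logarithm. They also give the dependence on the number of interacting partners.

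**Techniques.** We use a one-sided form of the identity of Stein (1981), the parametrization of monotone operators by Minty (1962), and the change of measure behind PAC-Bayes bounds (McAllester, 1999). Lemma 1 adapts the compressible-vector argument of Rudelson & Vershynin (2008).

## B NOTATION AND SUPPORTING LEMMAS

Write $\beta=1/\epsilon$ and $Z(\pi)=\sum_y\sqrt{\pi_y}$. Monotonicity of Rényi entropies gives
$$\|\pi\|_2^{-2}\le\mathrm{Div}(\pi)\le Z(\pi)^2.\tag{4}$$
Adding $\tau\log\pi_{\rm KL}$ to $\xi$ preserves Assumption 1, so we take the anchor to be uniform throughout. For $\tau>0$, equilibria then satisfy $\pi_y\propto e^{(\xi_y+r_y(\pi))/\tau}$. For $\tau=0$, they are supported on the maximizers of $\xi_y+r_y(\pi)$.

The tails $\bar F_y(t)=\mathbb P(\xi_y>t)$ satisfy
$$\bar F_y(t-h)\le e^{\beta h}\bar F_y(t)\qquad(h\ge0).\tag{5}$$

The following lemmas are proved in Appendix H.

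**Lemma 2** *Under Assumption 1, every bounded nondecreasing function $G\ge0$ satisfies $\mathbb EG'(\xi_y)\le\beta\,\mathbb EG(\xi_y)$, where $G'$ is the almost-everywhere derivative.*

**Lemma 3** *Take between $n$ and $2n$ i.i.d. exponential scores of mean $\epsilon$, and let $0\le\tau\le\epsilon/4$. Put $\zeta=\tau\log\sum_ye^{\xi_y/\tau}-\epsilon\log n$, with the first term read as $\max_y\xi_y$ when $\tau=0$. Then $\mathbb E\exp\big(\min\{\zeta^2,1\}/(2\epsilon)\big)\le1+40\epsilon$.*

## C PROOF OF THEOREM 1

Set $\kappa=10^{-5}$ and $s=\lfloor\kappa^2/(160\epsilon^2)\rfloor$. For small $c$ we have $s\ge s_0$ and $2Ns\le K$.

**Reduction to cells.** Let $n=\lfloor K/(2Ns)\rfloor$, and give each cell the score $\zeta$ of Lemma 3. Since $D$ depends only on cells, the cell marginal of an equilibrium is an equilibrium for these scores. Its entropy is at most $H(\pi)$.

By Lemma 3 and Markov's inequality, each group satisfies
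$$\mathbb P\Big(\sum_i\min\{\zeta_i^2,1\}>\kappa^2\Big)\le e^{40\epsilon s-\kappa^2/(2\epsilon)}\le e^{-\kappa^2/(4\epsilon)}.$$
For small $c$, a union bound shows that $\|\zeta\|_2\le\kappa$ in every group with probability at least $1-e^{-c/\epsilon}$. We work on this event.

**The groups are balanced.** The average of $\mu$ over the groups is $1/2$. Also $g(u)\ge1-u$ on $[0,1]$. Suppose some group has $\mu\notin[1/4,3/4]$. Comparing it with a group on the other side of $1/2$ gives two groups whose values of $f(\mu)$ differ by at least $1/16$.

By (3), every cell of the lighter group then outscores every cell of the heavier group by at least $0.99/16-0.02-2\kappa>0$. A best response cannot give the heavier group more mass, which is a contradiction. Hence $\mu\in[1/4,3/4]$ in every group.

**A bound on the gain from deviating.** Fix a group. Put $p=x/\mu$, $u=Bx$, $w=x\odot g(u)$ and $g_0=g(\mu/2)\in[1/2,1]$. Convexity of $f$ gives
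$$f(u_i)+u_ig(u_i)\le f(\mu/2)+\tfrac\mu2g(u_i),\qquad f(u_i)\ge f(\mu/2)-g_0\big(u_i-\tfrac\mu2\big).$$
The first inequality yields
$$\langle p,t\rangle=\sum_ip_i\big(f(u_i)+u_ig(u_i)\big)\le f(\mu/2)+\tfrac12\|w\|_1.$$
We have $u_i=\frac12(x_i+\mu+(Sx)_i)$ and $(B^\top w)_i=\frac12(w_i+\|w\|_1-(Sw)_i)$. The second inequality therefore yields
$$t_i-\langle p,t\rangle\ge-\tfrac12(Sv)_i-\tfrac12x_i,\qquad v:=g_0x+w.\tag{6}$$
Entrywise, $x/2\le v\le2x$. Thus $\|v\|_2\ge\|p\|_2/8$ and $\|v\|_1\le4\|v\|_2/\|p\|_2$.

**Each group is diverse.** Let $b=\min\{a^2/16,\,2\cdot10^{-6}\}$, and suppose that $e^{H(p)}\le bs$. By (4), $\|p\|_2\ge(bs)^{-1/2}$, so Lemma 1 applies to $v$. Let $p'$ be uniform on the indices it supplies. Then
$$H(p')\ge\log(s/50)\ge H(p),\qquad\|p'\|_2\le\sqrt{50/s}\le\|p\|_2/100.$$
Using (6) and $\|x\|_2\le1$,
$$\langle p'-p,t\rangle\ge\tfrac18\|v\|_2-\tfrac12\|p'\|_2\ge\|p\|_2/100.$$
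Hence $\langle p'-p,\zeta+r\rangle\ge(10^{-4}-2\kappa)\|p\|_2>0$. Replacing $p$ by $p'$ within this group strictly improves the objective in (1), a contradiction.

Every group thus has conditional entropy above $\log(bs)$ and probability at most $1/N$. The chain rule gives $\mathrm{Div}(\pi)\ge bNs$. ∎

## D PROOF OF THEOREM 2

**Sensitivity of the optimum.** The optimal value $\Phi(\xi)$ of (2) is convex, and every maximizer is a subgradient. Along a line in direction $e_y$, all maximizers therefore share the same $\pi_y$, except at countably many points. This value is nondecreasing in $\xi_y$. It follows that the maximizer is almost surely unique and that $\partial_y\pi_y:=\partial\pi_y/\partial\xi_y$ exists almost surely.

Let $M_{yy'}=-N\,\mathbb ED(y\mid y',z_2,\dots,z_N)\in[-N,0]$, where the $z_i$ are drawn from $\pi$. Take $v$ supported on $\mathrm{supp}\,\pi$ with $\sum_yv_y=0$. The second derivative of (2) along $v$ is $-\mathcal H(v)$, where
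$$\mathcal H(v)=\tau\sum_{y\in\mathrm{supp}\,\pi}v_y^2/\pi_y+v^\top Mv.$$
The term $U_0$ does not contribute because $\sum_yv_y=0$. Evaluating (2) at $\pi+hv$ with scores $\xi+he_y$ gives
$$\Phi(\xi+he_y)\ge\Phi(\xi)+h\pi_y+h^2\big(v_y-\tfrac12\mathcal H(v)\big)+o(h^2).$$
Therefore, almost surely,
$$\partial_y\pi_y\ge2v_y-\mathcal H(v).\tag{7}$$

**Support size.** Let $\tau=0$, and let $u$ be uniform on the $k$ responses in the support. With all sums over the support,
$$\sum_y(e_y-u)^\top M(e_y-u)=\Big(1-\frac1k\Big)\sum_yM_{yy}-\frac1k\sum_{y\ne y'}M_{yy'}\le N(k-1).$$
Apply (7) with $v=(e_y-u)/N$ and sum over the support. This gives $\sum_y\partial_y\pi_y\ge(k-1)/N$. By Lemma 2, the left side has expectation at most $\beta\,\mathbb E\sum_y\pi_y=\beta$. Hence $\mathbb Ek\le1+N\beta$.

**Diversity.** Suppose $0<\pi_y\le x_0:=\epsilon/(32N)$, and let $p$ be $\pi$ conditioned on avoiding $y$. Then $(e_y-p)^\top M(e_y-p)\le2N$. Optimizing (7) over multiples of $e_y-p$ gives
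$$\partial_y\pi_y\ge\Big(\frac{\tau}{\pi_y(1-\pi_y)}+2N\Big)^{-1}\ge3\beta\pi_y.$$
Thus $\partial_y\sqrt{\pi_y}\ge\frac32\beta\sqrt{\pi_y}$.

Split $Z=Z_1+Z_2$ according to whether $\pi_y\le x_0$ or not. Lemma 2, applied to each $\sqrt{\pi_y}$, gives $\frac32\mathbb EZ_1\le\mathbb EZ$. Also $Z_2\le x_0^{-1/2}$. Hence $\mathbb EZ\le3x_0^{-1/2}\le17\sqrt{N\beta}$, and (4) gives the claim.

**Sharpness.** The reward $\mathbf 1\{y\notin\boldsymbol z\}$ is a set reward, with $U$ counting distinct responses. Here $r_y=(1-\pi_y)^N$. So for some level $\lambda$,
$$\pi_y=\chi\big((\xi_y-\lambda)_+\big),\qquad\frac tN\le\chi(t):=1-(1-t)^{1/N}\le\frac t{N(1-t)}.$$
Fix $\eta\in(0,1)$, put $k_\pm=\lfloor(1\pm\eta)N/\epsilon\rfloor$, and sort the scores in decreasing order. For $k=k_\pm$, the excesses of the top $k$ scores over $\xi_{(k+1)}$ are distributed as $k$ sorted independent exponentials. With probability tending to one, their maximum is $o(1)$, their sum is $(1\pm\eta+o(1))N$, and their sum of squares is $(2+o(1))k\epsilon^2$.

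Since $\sum_y\pi_y=1$, we obtain $\xi_{(k_++1)}<\lambda<\xi_{(k_-+1)}$. Thus $k_-<|\mathrm{supp}\,\pi|\le k_+$ and $\|\pi\|_2^2\le(2+2\eta+o(1))\epsilon/N$. Let $\eta\to0$ and apply (4). ∎

## E PROOF OF THEOREM 3

First let $\tau>0$. If $\pi,\pi'$ are equilibria for $\xi,\xi'$, then
$$\langle\xi-\xi',\pi-\pi'\rangle\ge\tau\langle\log\pi-\log\pi',\pi-\pi'\rangle\ge0.\tag{8}$$
The last inequality is strict unless $\pi=\pi'$, so the equilibrium $\pi(\xi)$ is unique.

**An injective shift.** Put $a_y=\sqrt{N\pi_y(\xi)}$ and $T(\xi)=\xi+8(a_y)_y$. If $T(\xi)=T(\xi')$, then the left side of (8) is nonpositive. This forces $\pi=\pi'$ and hence $\xi=\xi'$. We check below that $T$ is smooth. With $\varphi$ the joint density, a change of variables and Assumption 1 give
$$1\ge\int\varphi(T(\xi))\,|\det\nabla T|\,d\xi\ge\mathbb E\Big[|\det\nabla T|\,e^{-8\beta\sum_ya_y}\Big].\tag{9}$$

**The Jacobian.** Let $\Pi=\mathrm{diag}(\pi)$ and $q=\sqrt\pi$, and let the columns of $P$ be an orthonormal basis of $q^\perp$. For $u\perp q$ and $v=\Pi^{1/2}u$,
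$$(\nabla r\,v)_y=\mathbb E\Big[D(y\mid\boldsymbol z)\sum_{i=1}^N\frac{v_{z_i}}{\pi_{z_i}}\Big].$$
The sum has mean zero and variance $N\|u\|_2^2$. By Cauchy–Schwarz, $|(\nabla r\,v)_y|\le\frac12\sqrt N\|u\|_2$.

Define $\Gamma$ by $\Gamma q=0$ and $\Gamma u=-\Pi^{1/2}\nabla r\,\Pi^{1/2}u$ for $u\perp q$. Row $y$ of $\Gamma$ has norm at most $a_y/2$. Monotonicity gives $u^\top\Gamma u\ge0$ on $q^\perp$, so $A=P^\top(\tau I+\Gamma)P$ is invertible.

Apply the implicit function theorem to $\tau\log\pi-r(\pi)-\xi\in\mathbb R\mathbf 1$. It shows that $\pi(\xi)$ is smooth, with $\nabla\pi=\Pi^{1/2}PA^{-1}P^\top\Pi^{1/2}$. Writing $W=\mathrm{diag}(4a_y)$ and using $\det(I+XY)=\det(I+YX)$,
$$\det\nabla T=\frac{\det(A+P^\top WP)}{\det A}.$$

**Bounding the determinants.** A real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Consequently,
$$\det(A+P^\top WP)\ge\det\big(P^\top(\tau I+W)P\big)=\prod_y(\tau+4a_y)\sum_y\frac{\pi_y}{\tau+4a_y}\ge\frac{\prod_y(\tau+4a_y)}{\tau+4\sqrt N}.$$
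The matrix $\tau I+\Gamma+\frac12\sqrt N\,qq^\top$ is block triangular in the basis $(q,P)$, with diagonal blocks $\tau+\frac12\sqrt N$ and $A$. In the original basis, its row $y$ has norm at most $\tau+a_y$. Hadamard's inequality gives
$$(\tau+\tfrac12\sqrt N)\det A\le\prod_y(\tau+a_y).$$
Since $\tau\le\epsilon/4$, these bounds imply
$$\det\nabla T\ge\frac18\prod_y\frac{1+16\beta a_y}{1+4\beta a_y}\ge\frac18\exp\Big(12\beta\sum_ya_y-128\beta^2\sum_ya_y^2\Big).$$
Now $\sum_ya_y^2=N$ and $\sum_ya_y=\sqrt NZ$. Substituting into (9),
$$\mathbb E\,e^{4\beta\sqrt NZ(\pi)}\le8e^{128N\beta^2}.\tag{10}$$

For $\tau=0$, (1) and monotonicity still give $\langle\xi-\xi',\pi-\pi'\rangle\ge0$. As in Appendix D, the equilibrium is then almost surely unique. It is the limit of the regularized equilibria as $\tau\downarrow0$, so Fatou's lemma extends (10).

By Markov's inequality, $\mathbb P(Z>33\beta\sqrt N)\le8e^{-4N\beta^2}$. Apply (4). ∎

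## F PROOF OF THEOREM 4

The plan is to approximate $r(\pi)$ from samples of $\pi$ and take a weighted union bound over the possible samples. Each sample is weighted using the approximation built from the earlier ones. This removes the dependence on $K$.

**Setup.** Let $L=\lceil\beta^2\rceil$, $m=NL$ and $k=\lceil C_0m\log\beta\rceil$, where $C_0$ is a large absolute constant. We may assume $K>2k$. Define
$$\psi(t)=\min\{1,e^{2\beta t}\},\qquad\Lambda(\lambda,\rho)=\sum_y\bar F_y(\lambda-\rho_y).$$
If $E$ is exponential with rate $2\beta$, then $\psi(t)=\mathbb P(t+E\ge0)$ and $\mathbb Ee^{\beta E}=2$. So (5) gives
$$\mathbb E\psi(\xi_y-t)\le2\bar F_y(t).\tag{11}$$

Split a sequence $\boldsymbol w\in\mathcal Y^m$ into $L$ blocks of length $N$. For $j\ge1$, let $\rho^j_y$ be the average of $D(y\mid\cdot)$ over the first $j$ blocks. Set $\rho^0=\mathbf 1$. Let $j(i)=\lceil i/N\rceil-1$ be the number of complete blocks before position $i$.

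For a level $\lambda$, define
$$Q_\lambda(\boldsymbol w)=\prod_{i=1}^m\frac{\nu_i}{m+2\Lambda(\lambda,\rho^{j(i)})}.$$
Here $\nu_i$ is the number of earlier occurrences of $w_i$ if there are any. Otherwise $\nu_i=\psi(\xi_{w_i}+\rho^{j(i)}_{w_i}-\lambda)$.

For fixed $\boldsymbol w$, the random factors involve distinct scores and are independent. Apply (11), then sum over $w_m,\dots,w_1$ in turn. Each sum is at most one, so $\sum_{\boldsymbol w}\mathbb EQ_\lambda(\boldsymbol w)\le1$.

**A good event.** Define two statistics of the scores outside $\boldsymbol w$:
$$\begin{aligned}
X^+_\lambda&=\sum_{y\notin\boldsymbol w}\psi(\xi_y+\rho^L_y-\lambda)-4\Lambda(\lambda,\rho^L),\\
X^-_\lambda&=\sum_{y\notin\boldsymbol w}\Big(\tfrac12\bar F_y(\lambda+4\epsilon-\rho^L_y)-\mathbf 1\{\xi_y+\rho^L_y>\lambda+4\epsilon\}\Big).
\end{aligned}$$
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. With (11), this gives $\mathbb Ee^{X_\lambda^\pm}\le1$ for each fixed $\boldsymbol w$. Both statistics are independent of $Q_\lambda(\boldsymbol w)$, so $\mathbb E\sum_{\boldsymbol w}Q_\lambda e^{X_\lambda^\pm}\le1$.

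Choose $\lambda_0$ with $\Lambda(\lambda_0,0)=2k$, and consider the grid $\lambda_0+j\epsilon$ for $0\le j\le\lceil\beta\rceil$. By the Chernoff and Markov inequalities, the following hold except with probability $e^{-k/4}+2(\beta+2)e^{-k}\le e^{-N\beta^2}$:

- At least $k$ scores $\xi_y$ exceed $\lambda_0$.
- For both signs and every grid level, $\sum_{\boldsymbol w}Q_\lambda e^{X_\lambda^\pm}\le e^k$.

Fix $\xi$ in this event and let $\pi$ be any equilibrium. From now on, $\mathbb E_{\boldsymbol w}$ averages over $\boldsymbol w\sim\pi^{\otimes m}$. Jensen's inequality gives
$$\mathbb E_{\boldsymbol w}X^\pm_\lambda\le k+\mathcal K,\qquad\mathcal K:=\mathbb E_{\boldsymbol w}\log\frac{\pi^{\otimes m}(\boldsymbol w)}{Q_\lambda(\boldsymbol w)}.\tag{12}$$

**Choosing the level.** Let $\sigma_y=\xi_y+r_y(\pi)$. Take $\lambda$ to be the highest grid level exceeded by at least $k$ of the $\sigma_y$. It exists because $r\ge0$. Write
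$$\psi_y=\psi(\sigma_y-\lambda),\qquad\Psi=\sum_y\psi_y,\qquad\Lambda=\Lambda(\lambda,r(\pi)).$$
Since $\tau\le\epsilon/4$,
$$\pi_y\le\psi_y^2/k\quad\text{whenever }\sigma_y\le\lambda.\tag{13}$$
When $\tau=0$, these probabilities are zero.

Put $\Delta^j=\rho^j-r(\pi)$. For $j\ge1$, the variance bound and Hoeffding's lemma give
$$\mathbb E_{\boldsymbol w}|\Delta^j_y|\le\frac1{2\sqrt j},\qquad\mathbb E_{\boldsymbol w}e^{\beta(\Delta^j_y)_+}\le1+e^{\beta^2/(8j)},\qquad\mathbb P_{\boldsymbol w}(\Delta^j_y>t)\le e^{-2jt^2}\quad(t\ge0).\tag{14}$$

**Proposition 2** *Let $\eta=10^{-5}$. If $C_0$ is a sufficiently large absolute constant, then $\mathcal K\le k+\eta(\Lambda+\Psi)$.*

The proof is in Appendix G.

**Bounding $\Psi$ by $\Lambda$.** By (14) and Jensen's inequality,
$$\mathbb E_{\boldsymbol w}\psi(\sigma_y-\lambda+\Delta^L_y)\ge\psi_y\,\mathbb E_{\boldsymbol w}e^{-2\beta|\Delta_y^L|}\ge\psi_y/e.$$
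By (5) and (14), $\mathbb E_{\boldsymbol w}\Lambda(\lambda,\rho^L)\le3\Lambda$. Hence $\mathbb E_{\boldsymbol w}X_\lambda^+\ge\Psi/e-m-12\Lambda$. Combining (12), Proposition 2 and $m\le k$,
$$\Psi\le33\Lambda+9k.\tag{15}$$

**Bounding $\Lambda$.** If $\lambda$ is the top grid level, then $\lambda\ge\lambda_0+1$ and $\Lambda\le2k$.

Otherwise, fewer than $k$ of the $\sigma_y$ exceed $\lambda+\epsilon$. For every other $y$, put $u=\beta(\lambda-\sigma_y)\ge-1$. By (14),
$$\mathbb P_{\boldsymbol w}(\sigma_y+\Delta_y^L>\lambda+4\epsilon)\le e^{-2(4+u)^2}\le e^{-18}\psi_y.$$
Also, (5), (14) and Jensen's inequality give $\mathbb E_{\boldsymbol w}\Lambda(\lambda+4\epsilon,\rho^L)\ge e^{-9/2}\Lambda$. Thus
$$\mathbb E_{\boldsymbol w}X^-_\lambda\ge\Lambda/200-m/2-k-e^{-18}\Psi.$$
By (12) and Proposition 2, $\Lambda/200\le4k+\eta\Lambda+2\eta\Psi$. Substituting (15) gives $\Lambda\le1000k$.

**Conclusion.** In both cases $\Psi=O(k)$. At most $\Psi$ responses have $\sigma_y>\lambda$. By Cauchy–Schwarz and (13),
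$$Z(\pi)\le\sqrt\Psi+\Psi/\sqrt k=O(\sqrt k).$$
If $\tau=0$, then also $|\mathrm{supp}\,\pi|\le\Psi$. Since $k=O(N\beta^2\log\beta)$, (4) completes the proof. ∎

## G PROOF OF PROPOSITIONS

### G.1 Proof of Proposition 1

Of any two responses in a group, at least one covers the other. So at most one index is counted by $D_2$. If $D_0=1$, then $D_2=0$. Hence $0\le D\le1$.

For $y$ in cell $i$, independence of the references gives
$$\mathbb ED_0=f(\mu),\qquad\mathbb ED_1=f((Bx)_i),\qquad\mathbb ED_2=\sum_jB_{ji}x_j\,g((Bx)_j).$$
This is (3). With $G=\mathrm{diag}(g(Bx))$,
$$\nabla_xt=(B^\top G-GB)-B^\top\mathrm{diag}\big(x\odot f''(Bx)\big)B.$$
The first term is skew-symmetric. The second is negative semidefinite because $f$ is convex on $[0,N]$. The Jacobian of $f(\mu)\mathbf 1$ is $-g(\mu)\mathbf 1\mathbf 1^\top\preceq0$. Summing over groups and integrating along segments proves monotonicity. ∎

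### G.2 Proof of Proposition 2

Let $n_y$ count the occurrences of $y$ in $\boldsymbol w$. The empirical distribution maximizes likelihood, so $\pi^{\otimes m}(\boldsymbol w)\le\prod_{y\in\boldsymbol w}(n_y/m)^{n_y}$. Repeated occurrences contribute $\prod_{y\in\boldsymbol w}(n_y-1)!$ to the numerator of $Q_\lambda$. Using $n^n/(n-1)!\le e^{2n}$ and $\psi\le1$,
$$\log\frac{\pi^{\otimes m}(\boldsymbol w)}{Q_\lambda(\boldsymbol w)}\le2m+\sum_{i=1}^m\log\Big(1+\frac{2\Lambda(\lambda,\rho^{j(i)})}m\Big)+2\beta\sum_{i=1}^m\big(\lambda-\sigma_{w_i}-\Delta^{j(i)}_{w_i}\big)_+.$$

Consider the first sum. By (5), (14) and Jensen's inequality, a term with $j(i)=j\ge1$ has mean at most $\log(1+4\Lambda/m)+\beta^2/(8j)$. For $j=0$ the same holds with $\beta$ in place of $\beta^2/(8j)$, since $0\le\Delta^0\le1$.

In the second sum, $w_i$ is independent of $\Delta^{j(i)}$. By (13),
$$2\beta\sum_y\pi_y(\lambda-\sigma_y)_+\le\frac1k\sum_y\psi_y^2\log\frac1{\psi_y}\le\frac\Psi k.$$
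By (14), the error $\Delta^j$ adds at most $\beta/\sqrt j$ for $j\ge1$. It adds nothing for $j=0$.

Each value of $j$ occurs $N$ times, so
$$\mathcal K\le2m+m\log\Big(1+\frac{4\Lambda}m\Big)+\frac{m\Psi}k+N\beta+N\sum_{j=1}^{L-1}\Big(\frac{\beta^2}{8j}+\frac\beta{\sqrt j}\Big).$$
The last two terms are $O(m\log\beta)$. Also $m\log(1+4\Lambda/m)\le\eta\Lambda+m\log(4/\eta)$. Since $\beta\ge2$, a large $C_0$ ensures that $m/k\le\eta$ and that the terms free of $\Lambda$ and $\Psi$ total at most $k$. ∎

## H PROOF OF LEMMAS

### H.1 Proof of Lemma 1

Choose the entries of $S$ above the diagonal as independent uniform signs. We use two standard facts (Vershynin, 2018, Theorem 4.4.5 and Corollary 4.2.13). For large $s$, we have $\|S\|\le C\sqrt s$ with probability at least $3/4$, where $C\ge1$ is absolute. The unit sphere of $\mathbb R^d$ has an $\eta$-net of size at most $(3/\eta)^d$. Set $\eta=1/(100C)$.

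Fix a unit vector $v'$ with at most $\delta s$ nonzero entries, where $\delta\le1/2$. For $i$ outside its support, the variables $(Sv')_i$ are independent and symmetric. They have variance 1 and fourth moment at most 3. The Paley–Zygmund inequality gives $\mathbb P((Sv')_i\le-1/2)\ge3/32$.

By a Chernoff bound, at least $s/25$ indices satisfy $(Sv')_i\le-1/2$, except with probability $e^{-c's}$. Here $c'>0$ does not depend on $\delta$. For a small absolute $\delta$, the sparse unit vectors have an $\eta$-net, consisting of such vectors, of size at most
$$\binom s{\lfloor\delta s\rfloor}(3/\eta)^{\delta s}\le e^{c's/2}.$$
For large $s$, some $S$ therefore satisfies both the norm bound and the count bound at every net point.

Put $a=\eta\sqrt\delta$, and let $v$ be a unit vector with $\|v\|_1\le a\sqrt s$. Deleting all but its $\lfloor\delta s\rfloor$ largest entries in absolute value changes it by at most $\|v\|_1/\sqrt{\delta s}\le\eta$ in Euclidean norm. After normalizing and rounding to the net, we obtain $v'$ with $\|v-v'\|_2\le3\eta$.

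Then $\|S(v-v')\|_2^2\le9s/10^4$. So fewer than $s/50$ entries of $S(v-v')$ exceed $1/4$ in absolute value. At least $s/25-s/50=s/50$ indices thus satisfy $(Sv)_i\le-1/4$. ∎

### H.2 Proof of Lemma 2

For $h>0$,
$$\mathbb EG(\xi_y-h)=\int G(t)\varphi_y(t+h)\,dt\ge e^{-\beta h}\,\mathbb EG(\xi_y).$$
Hence $\mathbb E[G(\xi_y)-G(\xi_y-h)]/h\le\beta\,\mathbb EG(\xi_y)$. The difference quotients are nonnegative, so Fatou's lemma gives the claim as $h\downarrow0$. ∎

### H.3 Proof of Lemma 3

The variables $X_y=e^{\xi_y/\epsilon}$ satisfy $\mathbb P(X_y>u)=1/u$ for $u\ge1$. Since $\epsilon/\tau\ge2$, we have $\|X\|_\infty\le ne^{\zeta/\epsilon}\le\|X\|_2$. For $t\ge0$,
$$\mathbb P(\zeta>\epsilon t)\le\sum_y\mathbb E\min\Big\{1,\frac{X_y^2}{n^2e^{2t}}\Big\}\le4e^{-t},\qquad\mathbb P(\zeta<-\epsilon t)\le e^{-e^t}\le e^{-t}.$$
Thus $V=|\zeta|/\epsilon$ satisfies $\mathbb P(V>t)\le5e^{-t}$.

The variable $Y=\min\{\zeta^2,1\}/(2\epsilon)$ is at most both $\epsilon V^2/2$ and $V/2$. Using $e^Y\le1+Ye^Y$,
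$$\mathbb Ee^Y\le1+\frac\epsilon2\,\mathbb E\big[V^2e^{V/2}\big]\le1+\frac{5\epsilon}2\int_0^\infty t^2e^{-t/2}\,dt=1+40\epsilon.\qquad∎$$
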